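# Testing conditional independence for time series data with slow or no mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Fang, Lin, and Tang (2024) proved that two kernel tests of conditional independence are asymptotically normal for geometrically absolutely regular time series. This paper studies how much mixing the same tests really need. The propensity score test needs none. Ergodicity and mild density conditions suffice, for every bandwidth with $\ell\to0$ and $N\ell^\kappa\to\infty$ and any finite number of policy choices. The nonparametric test needs only summable mixing coefficients, and this rate is sharp in the exponent: for each $\lambda<1$, there is a process with coefficients $O(k^{-\lambda})$ for which it rejects a true null with probability tending to one. The positive results follow from a central limit theorem for kernel quadratic forms that assumes neither mixing nor stationarity.

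**KEYWORDS:** causal inference, degenerate U-statistic, ergodicity, long memory, moment test

## 1 | INTRODUCTION

Dynamic policy effects can be identified from time series if the policy choice is independent of the potential outcomes given observed controls (Angrist & Kuersteiner, 2011). Cai, Fang, Lin, and Tang (2024), hereafter CFLT, test this conditional independence (CI) assumption through auxiliary variables. Their Theorems 1 and 2 concern a nonparametric statistic $U_N$, which goes back to Fan and Li (1996) and Li (1999). Their Theorem 3 concerns a statistic $V_N$, of the type in Zheng (1996), based on an estimated propensity score.

All three theorems assume that the absolute regularity coefficients $\beta(k)$ decay geometrically. This excludes long memory and long-lasting regimes, which are common models for macroeconomic controls. We keep the statistics and critical values and weaken the conditions as follows. Here $a$ and $\ell$ are the test bandwidths, in dimensions $d$ and $\kappa$.

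| | CFLT | This paper |
|---|---|---|
| Dependence for $U_N$ | geometric $\beta(k)$ | $\sum_k\beta(k)<\infty$; no rate $k^{-\lambda}$ with $\lambda<1$ suffices |
| Bandwidth for $U_N$ | $a=N^{-c}$, $c<7/(8d)$ | $Na^d\ge(\log N)^2$ |
| Dependence for $V_N$ | geometric $\beta(k)$ | no mixing |
| Bandwidth for $V_N$ | $\ell=N^{-c}$, $c<7/(8\kappa)$ | $\ell\to0$, $N\ell^\kappa\to\infty$ |
| Policy for $V_N$ | binary | finitely many values |
| Joint densities, conditional variances | Lipschitz | no continuity |

The main step is to show that asymptotic normality follows from consistency of a weighted histogram of the regressors, at no particular rate. The regressors may depend on past policy shocks.

To our knowledge, earlier limit theorems for degenerate U-statistics of stationary data with a shrinking bandwidth all assume a quantitative rate of weak dependence. See Hjellvik, Yao, and Tjøstheim (1998), Fan and Li (1999), Gao and Hong (2008), and Kim, Luo, and Kim (2011). The recent bound of Liu (2026, Theorem 3.5) needs no martingale structure, but for a time series with $\beta(k)\asymp k^{-\lambda}$ it vanishes only if $\lambda>16$. The residual covariance test of Shi and Shah (2026) targets finitely many moments and also uses weak dependence.

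The closest results without mixing are those of Leucht and Neumann (2013) and Wang and Phillips (2012). The former treat ergodic data and a fixed kernel, where the limit is not normal. The latter treat a scalar, nearly integrated linear regressor through its local time, a case not covered here. We borrow the martingale representation of Hall (1984). We also use the idea, from density estimation for ergodic data, of averaging conditional densities (Györfi, 1981; Györfi, Härdle, Sarda, & Vieu, 1989).

Section 2 states the results, Section 3 gives two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 | TESTING PROCEDURES

### 2.1 | Framework

We observe $N$ consecutive terms of a strictly stationary process $\zeta_t=(B_t,M_t,A_t)$, $t\in\mathbb Z$. The policy $B_t$ takes real values $b_0,\dots,b_J$, the controls are $M_t\in\mathbb R^q$, and the auxiliary variables are $A_t\in\mathbb R^p$. By definition, an auxiliary variable is independent of $B_t$ given $M_t$ and the potential outcomes. Hence CI implies that $A_t$ and $B_t$ are independent given $M_t$, and both tests examine this implication.

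The information available before the decision at date $t$ is
$$\mathcal F_{t-1}=\sigma(M_t,A_t,\zeta_{t-1},\zeta_{t-2},\dots).$$
Let $\beta(k)$ be the total variation distance between the joint law of $(\zeta_t)_{t\le0}$ and $(\zeta_t)_{t\ge k}$ and the product of their laws. Throughout, $B_t$ is not almost surely a function of $M_t$.

**Definition 1.** A kernel is *admissible* if it is a product of even Lipschitz functions $l$ on $\mathbb R$ with $\int l=1$ and $|l(u)|+|l'(u)|\le C(1+|u|)^{-2}$ almost everywhere.

This includes the Gaussian and Epanechnikov kernels and their usual higher order versions.

### 2.2 | Testing statistic

Let $G_t=(A_t',M_t')'$, $d=p+q$, $\gamma(m)=E(B_t|M_t=m)$ and $\alpha_t=B_t-\gamma(M_t)$. Write $f$ and $f_G$ for the densities of $M_t$ and $G_t$. The null hypothesis is $\mathcal H_0:E(\alpha_t|G_t)=0$ almost surely, and $\mathcal H_1$ is its negation. Put
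$$\pi_{tu}=(B_t-B_u)L^{(1)}\Big(\frac{M_u-M_t}{a_1}\Big),\qquad \hat\mu_t=\frac{\sum_u\pi_{tu}}{(N-1)a_1^q},\qquad L_{st}=L\Big(\frac{G_s-G_t}a\Big),$$
$$U_N=\frac{\sum_{s\ne t}\hat\mu_s\hat\mu_tL_{st}}{N(N-1)a^d},\qquad \hat\sigma_U^2=\frac{\sum_{s\ne t}\hat\mu_s^2\hat\mu_t^2L_{st}^2}{N(N-1)a^d},\qquad \widetilde U_N=\frac{Na^{d/2}U_N}{\sqrt2\,\hat\sigma_U}.$$
Following Lavergne and Vuong (2000), CFLT also consider $\widetilde U_N'$, in which $U_N$ is replaced by
$$U_N'=\frac{(N-1)^2U_N}{(N-2)(N-3)}-\frac{\Gamma_N}{N-3},\qquad \Gamma_N=\frac{\sum_{s,t,u\text{ distinct}}(\pi_{tu}+2\pi_{ts})\pi_{su}L_{st}}{N(N-1)(N-2)a^da_1^{2q}}.$$

**Assumption 1.** $\sum_k\beta(k)<\infty$.

**Assumption 2.** The vectors $M_t$, $G_t$, $G_s-G_t$, $(G_s,G_t)$ and $(G_s-G_t,G_u-G_t)$ have densities bounded uniformly over distinct $s,t,u$.

**Assumption 3.** The kernels $L$ and $L^{(1)}$ are admissible, $a_1\to0$, $a^d/a_1^{2q}\to0$ and $Na^d\ge(\log N)^2$. Moreover, $N^2a^dE\,r_N^4(M_t)\to0$, where
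$$r_N(m)=\int\{\gamma(m)-\gamma(m+a_1v)\}f(m+a_1v)L^{(1)}(v)\,dv.$$

Under the order-$\mu$ smoothness conditions of CFLT, Taylor's formula gives $E\,r_N^4(M_t)=O(a_1^{4\mu})$. The last requirement then follows from their condition $Na^{d/2}a_1^{2\mu}\to0$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(1) If $E(\alpha_t|\mathcal F_{t-1})=0$, then $\widetilde U_N$ and $\widetilde U_N'$ converge in distribution to $\mathcal N(0,1)$, and*
$$\hat\sigma_U^2\to_p\sigma_U^2=E\big[f^4(M_t)f_G(G_t)\{E(\alpha_t^2|G_t)\}^2\big]\int L^2 .$$

*(2) Under $\mathcal H_1$, both statistics exceed any given sequence $O_N=o(Na^{d/2})$ with probability tending to one.*

The variance formula in CFLT has $f^2$ in place of $f^4$, which does not affect the studentized statistic. The next theorem shows that the mixing exponent cannot be lowered.

**Theorem 2.** *Let $p=q=1$ and $0<\lambda<1$. There exist a process, kernels and bandwidths satisfying Assumptions 2 and 3, with $E(\alpha_t|\mathcal F_{t-1})=0$ and $\beta(k)=O(k^{-\lambda})$, such that $\widetilde U_N$ and $\widetilde U_N'$ tend to $+\infty$ in probability.*

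### 2.3 | An extension

Let $\mathbf B_t=(1\{B_t=b_j\})_{1\le j\le J}$. Suppose that the generalized propensity score (Imbens, 2000) is $P_t=E(\mathbf B_t|M_t)=p(M_t;\theta_0)$, with $\theta_0\in\mathbb R^{k_\theta}$.

Let $R_t(\theta)\in\mathbb R^\kappa$, $\kappa\ge2$, consist of $A_t$ and a fixed set of coordinates of $p(M_t;\theta)$ that determine $P_t$ when $\theta=\theta_0$. All $J$ coordinates may be used, and one suffices in an ordered probit or logit model. Thus $\kappa$ does not depend on the number of controls, which addresses the question on nonbinary policies in Section 5 of CFLT.

Put $R_t=R_t(\theta_0)$ and $\varepsilon_t=\mathbf B_t-P_t$. The null hypothesis is now $\mathcal H_0:E(\varepsilon_t|R_t)=0$. Given an estimator $\hat\theta$, let $\hat P_t=p(M_t;\hat\theta)$, $\hat\varepsilon_t=\mathbf B_t-\hat P_t$ and $\hat K_{st}=K(\{R_s(\hat\theta)-R_t(\hat\theta)\}/\ell)$. Define
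$$V_N=\frac{\sum_{s\ne t}\hat\varepsilon_s'\hat\varepsilon_t\hat K_{st}}{N(N-1)\ell^\kappa},\qquad \hat\sigma_V^2=\frac{\sum_{s\ne t}(\hat\varepsilon_s'\hat\varepsilon_t)^2\hat K_{st}^2}{N(N-1)\ell^\kappa},\qquad \widetilde V_N=\frac{N\ell^{\kappa/2}V_N}{\sqrt2\,\hat\sigma_V}.$$
For $J=1$, this is the statistic of CFLT.

Let $\chi(k)$ be the expected mass of the Lebesgue-singular part of the conditional law of $R_k$ given $(\zeta_t)_{t\le0}$.

**Assumption 4.** The process $\zeta_t$ is ergodic, and $\chi(k)\to0$.

**Assumption 5.** $R_t$ has a bounded density $f_R$. There are constants $C$ and $k_0$ such that $X_t=R_t$ satisfies
$$P(|X_s-X_t|\le\delta,\ |X_u-X_t|\le\delta)\le C\delta^{2\dim X_t}\tag{1}$$
for all $\delta>0$ and all dates $s,t,u$ that are pairwise at least $k_0$ apart.

**Assumption 6.**

(i) $p(M_t;\cdot)$ is almost surely differentiable at $\theta_0$. On a fixed neighborhood of $\theta_0$ it has Lipschitz constant $G_p(M_t)$, where $EG_p^2(M_t)<\infty$.

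(ii) $\hat\theta-\theta_0=O_p(N^{-1/2})$ and $\max_{t\le N}|\hat P_t-P_t|=o_p(\ell)$.

**Assumption 7.** $K$ is admissible, $\ell\to0$ and $N\ell^\kappa\to\infty$.

Since $\chi(k)\le\beta(k)$, Assumption 4 holds under absolute regularity at any rate. It also holds for every ergodic process in which some $R_k$ has a conditional density given the past, however strongly that density depends on the past. Assumption 6 is implied by Assumptions 10 and 13 of CFLT, because $N\ell^2\to\infty$.

**Theorem 3.** *Let Assumptions 4–7 hold, and put $\Sigma(x)=E(\varepsilon_t\varepsilon_t'|R_t=x)$.*

*(1) If $E(\varepsilon_t|\mathcal F_{t-1})=0$, then $\widetilde V_N\to\mathcal N(0,1)$ in distribution, and*
$$\hat\sigma_V^2\to_p\sigma_V^2=E\big[f_R(R_t)\operatorname{tr}\{\Sigma(R_t)^2\}\big]\int K^2 .$$

*(2) Under $\mathcal H_1$, $P(\widetilde V_N>O_N)\to1$ for every sequence $O_N=o(N\ell^{\kappa/2})$.*

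**Remark 1.** The Lipschitz conditions of CFLT on joint densities, read for bounded increments, imply the joint density conditions in Assumptions 2 and 5. Indeed, they make the suprema of those densities over the unit lattice cubes summable, uniformly in the dates.

Our conditions ask more than those printed in CFLT in two respects. First, kernels must be admissible, which excludes the uniform kernel. Second, the dependence and martingale difference conditions refer to all of $\zeta_t$. The information sets printed in CFLT omit $A_t$, and their Assumption 7 has $P_t$ in place of $M_t$.

### 2.4 | A general limit theorem

In this subsection, $X_t\in\mathbb R^d$, the other variables and the filtration may depend on $N$. Stationarity is not assumed. Let $h\to0$ and $Nh^d\to\infty$.

**Definition 2.** A uniformly bounded array $w_t$ is *regular with limit $W$* if $W$ is a bounded, integrable, nonrandom function and, for all $\tau\in(0,1]$ and $m\in\mathbb N$,
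$$\sum_Q\Big|\frac1N\sum_{t\le\tau N}w_t1\{X_t\in Q\}-\tau\int_QW\Big|\to_p0 .\tag{2}$$
Here $Q$ runs over the cubes of the lattice with mesh $h/m$. Matrices are treated entrywise.

**Theorem 4.** *Let $X_t$ be predictable and satisfy (1) uniformly in $N$. Let $\varepsilon_t\in\mathbb R^J$ be uniformly bounded martingale differences such that $\varepsilon_t\varepsilon_t'$ is regular with limit $\Omega$. For admissible $K$, put $K_{st}=K((X_s-X_t)/h)$ and $\sigma^2=\int K^2\int\operatorname{tr}(\Omega^2)$. Then*
$$\frac{\sum_{s\ne t}\varepsilon_s'\varepsilon_tK_{st}}{Nh^{d/2}}\to\mathcal N(0,2\sigma^2)\ \text{ in distribution},\qquad \frac{\sum_{s\ne t}(\varepsilon_s'\varepsilon_t)^2K_{st}^2}{N^2h^d}\to_p\sigma^2 .$$

## 3 | EXAMPLES

**Example 1 (long memory).** Let $(M_t,A_t)$ be stationary Gaussian, with a spectral density and a nonsingular one-step prediction error covariance. Let $P_t$ be logistic in $\theta_0'M_t$, with $\theta_0\ne0$. Put $B_t=1\{\upsilon_t\le P_t\}$, where the $\upsilon_t$ are iid uniform and independent of the Gaussian process.

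Then $\zeta_t$ is ergodic and $\chi(1)=0$. The Gaussian covariance matrices at three distinct dates have eigenvalues bounded away from zero and infinity. The density of $(R_s,R_t,R_u)$ is therefore dominated by a fixed product of bounded integrable functions, which gives Assumption 5. Assumption 6 holds for any root-$N$ consistent estimator if $N\ell^2/\log N\to\infty$.

Theorem 3 thus covers fractionally integrated controls with any memory parameter in $(0,1/2)$. These are not even strongly mixing (Helson & Sarason, 1967).

**Example 2 (long regimes).** This construction is in the spirit of the duration model of Parke (1999). Fix $\lambda\in(0,1)$. Take iid integer durations $\vartheta_u\ge0$ with $P(\vartheta_u\ge k)=(k+1)^{-1-\lambda}$, and independent fair signs $\xi_u$. Let $u(t)$ be the latest maximizer of $u+\vartheta_u$ over $u\le t$, which exists because $E\vartheta_u<\infty$. The regime at date $t$ is $\rho_t=\xi_{u(t)}$.

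Let $\phi$ be the standard normal density. Choose a compactly supported Lipschitz function $\psi$ with $\int\psi=0$, $|\psi|\le\phi/2$, and $\psi(m)=c_0|m|$ near zero for some $c_0>0$. Given all durations and signs, the $\zeta_t$ are independent, and:

- $M_t$ has density $\phi+\rho_t\psi$;
- given $M_t$, $B_t$ is Bernoulli with mean $\gamma(M_t)=(1+e^{-M_t})^{-1}$;
- $A_t$ is standard normal and independent of everything else.

Section A.4 shows that this process has the properties in Theorem 2. In contrast, Theorem 3 applies to it with $p(m;\theta)=\gamma(\theta m)$ and any root-$N$ consistent estimator.

## 4 | CONCLUSION

The two tests react differently to persistence. The propensity score test keeps its normal limit without mixing. The nonparametric test keeps it under summable absolute regularity, but can fail completely under any slower polynomial rate. The boundary case $\beta(k)\asymp1/k$ and local power without mixing are not settled here.

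## APPENDIX. MATHEMATICAL PROOFS

Positive constants $c$ and $C$ do not depend on $N$ and may change from line to line. We use four standard facts.

**(F1)** Martingale differences $\xi_t$ in an $L^\rho$ space, $2\le\rho<\infty$, satisfy for $k\ge2$
$$E\max_u\Big\|\sum_{t\le u}\xi_t\Big\|^k\le C_{k,\rho}E\Big(\sum_t\|\xi_t\|^2\Big)^{k/2}.$$
This is Burkholder's inequality in 2-smooth spaces (Pisier, 1975).

**(F2)** If a real martingale difference array has $\sum_tEy_t^4\to0$ and $\sum_ty_t^2\to_pv$ for a constant $v$, then $\sum_ty_t\to\mathcal N(0,v)$ in distribution (McLeish, 1974).

**(F3)** On an extended space, $(\zeta_t)_{t\ge k}$ has a copy that is independent of $(\zeta_t)_{t\le0}$ and differs from the original with probability at most $\beta(k)$ (Berbee, 1979).

**(F4)** If $P_\zeta$ is the law of $\zeta_0$, the definition of $\beta(k)$ gives
$$\Big|E\Theta(\zeta_0,\zeta_k)-\iint\Theta\,dP_\zeta dP_\zeta\Big|\le2\|\Theta\|_\infty\beta(k).$$
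Hence, under Assumption 1, Hilbert-valued functions $g_t$ bounded by one satisfy $E\|\sum_{t\le N}\{g_t(\zeta_t)-Eg_t(\zeta_t)\}\|^2\le CN$.

### A.1 Proof of Theorem 4

Put $n=Nh^d$, so that $Nh^{d/2}=\sqrt{Nn}$. Let $Z_t=X_t/h$ and $Q_j=j+[0,1)^d$ for $j\in\mathbb Z^d$, and define $j_t$ by $Z_t\in Q_{j_t}$. Let $n_j(I)$ count the dates $t\in I$ with $j_t=j$, and let $n_j=n_j(\{1,\dots,N\})$. For any array, write
$$[Y_t]_k=\Big(N^{-1}\sum_{t\le N}E\|Y_t\|^k\Big)^{1/k}.$$

Split $I$ into residue classes modulo $k_0$, and use $x^3\le C\{x+x(x-1)(x-2)\}$ for integers $x\ge0$. Then (1) gives
$$\sum_jEn_j(I)^3\le C(|I|+|I|^3h^{2d}).\tag{A1}$$
Since $\sum_jn_j=N$, Hölder's inequality yields, uniformly in $i\in\mathbb Z^d$,
$$\sum_jEn_j^3\le CNn^2,\qquad\sum_jEn_j^2\le CNn,\qquad[n_{j_t+i}]_2\le Cn.\tag{A2}$$

Let $e_\omega(z)=\exp(\sqrt{-1}\,\omega'z)$. For $z\in i+[-2,2]^d$, the kernel has an expansion
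$$K(z)=\sum_{\omega\in\mathbb Z^d}c_{i\omega}e_\omega(z),\qquad\sum_{i,\omega}\bar c_{i\omega}<\infty,\quad\text{where }\bar c_{i\omega}=(1+|\omega|)^{1/4}|c_{i\omega}|.\tag{A3}$$
To see this for $d=1$, multiply $K$ by a smooth cutoff equal to one on $i+[-2,2]$ and supported in $i+[-3,3]$. Expand the product with period $2\pi$. Parseval's identity gives $\sum_\omega(1+|\omega|)^2|c_{i\omega}|^2\le C(1+|i|)^{-4}$. The Cauchy–Schwarz inequality then gives $\sum_\omega\bar c_{i\omega}\le C(1+|i|)^{-2}$. For general $d$, take products.

Put $\bar n_j=\sum_{i,\omega}\bar c_{i\omega}n_{j+i}$. By (A2),
$$\sum_s|K_{st}|\le\bar n_{j_t},\qquad[\bar n_{j_t}]_2\le Cn,\qquad h^d\sum_jE\bar n_j^2\le Cn^2.\tag{A4}$$
Both (A3) and (A4) also hold for $K^2$, with its own coefficients. We repeatedly use $|e_\omega(z)-e_\omega(\tilde z)|\le2|\omega|^{1/4}|z-\tilde z|^{1/4}$.

**Lemma 1.** *Let $\xi_s$ be martingale differences as in (F1), and put $\xi_j^*=\max_{u\le N}\|\sum_{s\le u}\xi_s1\{j_s=j\}\|$. The following hold uniformly in $i$.*

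*(a) $[\xi^*_{j_t+i}]_3\le C\sqrt n\,[\xi_t]_{12}$.*

*(b) If $\|\xi_s\|\le1\{s\in I\}$, then*
$$\sum_{t\in I}E(\xi^*_{j_t+i})^4\le C(|I|+|I|^3h^{2d}),\qquad h^d\sum_jE(\xi_j^*)^4\le Cn^2.$$

*Proof.* Since $j_s$ is predictable, (F1) applies within each cube. For (a), normalize so that $[\xi_t]_{12}=1$. By (F1), Hölder's inequality and (A2),
$$\sum_jE(\xi_j^*)^{9/2}\le C\sum_sE\,n_{j_s}^{5/4}\|\xi_s\|^{9/2}\le CN[n_{j_t}]_2^{5/4}\le CNn^{5/4}.$$
Hence $\sum_jEn_j(\xi_{j+i}^*)^3\le C(Nn^2)^{1/3}(Nn^{5/4})^{2/3}=CNn^{3/2}$.

For (b), (F1) gives $E(\xi_j^*)^{2k}\le CEn_j(I)^k$ for $k=2,3$. Also
$$\sum_jEn_j(I)(\xi_{j+i}^*)^4\le\Big(\sum_jEn_j(I)^3\Big)^{1/3}\Big(\sum_jE(\xi_j^*)^6\Big)^{2/3}.$$
Now use (A1) and (A2). ∎

The next lemma uses no martingale property. Its function $g$ may depend on the entire sample.

**Lemma 2.** *Let $w_t$ and $\tilde w_t$ be regular with limits $W$ and $\tilde W$.*

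*(a) Let $g$ be a random function with $|g(z)|\le\Lambda_j$ and $|g(z)-g(\tilde z)|\le\Lambda_j|z-\tilde z|^{1/4}$ for $z,\tilde z\in Q_j$. Suppose that $[\Lambda_{j_t}]_2\le C$ and $\sum_jE\Lambda_j^2\int_{hQ_j}|W|\le C$. Then*
$$\frac1N\sum_{t\le\tau N}w_tg(Z_t)-\tau\int W(x)g(x/h)\,dx\to_p0.$$

*(b) Let $H\in\{K,K^2\}$, $W_h(x)=\int W(x-hv)H(v)\,dv$ and $v_0=\int H\int W\tilde W$. Then*
$$\frac1N\sum_{t\le\tau N}\tilde w_tW_h(X_t)\to_p\tau v_0,\qquad\frac1{Nn}\sum_{s\ne t}w_s\tilde w_tH(Z_s-Z_t)\to_pv_0.$$

*Proof.* (a) Fix $D$ and $m$. The cubes with $\Lambda_j>D$ contribute at most $C/D$ in mean absolute value to either term. On the other cubes, replace $g$ by a step function with mesh $1/m$, bounded by $D$. This costs at most $CDm^{-1/4}$. For the step function, the difference is bounded, for every realization, by $D$ times the left side of (2). Let $N$, $m$ and $D$ tend to infinity in this order.

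(b) The function $z\mapsto W_h(hz)$ is bounded and Lipschitz uniformly in $h$, and $W_h\to W\int H$ in $L^1$. So (a), applied to $\tilde w_t$, gives the first limit.

For the second, apply (a) to $g(z)=n^{-1}\sum_t\tilde w_tH(Z_t-z)$ with $\Lambda_j=C\bar n_j/n$, as (A4) permits. Then $\int W(x)g(x/h)\,dx=N^{-1}\sum_t\tilde w_tW_h(X_t)$, and the terms with $s=t$ contribute $O(1/n)$. ∎

*Proof of Theorem 4.* The second assertion follows from Lemma 2(b). For the first, put $S_u(z)=\sum_{s\le u}\varepsilon_sK(Z_s-z)$ and
$$\bar S_j=\sum_{i,\omega}\bar c_{i\omega}\max_u\Big|\sum_{s\le u}\varepsilon_se_\omega(Z_s)1\{j_s=j+i\}\Big|.$$
By (A3), for all $u$ and $z,\tilde z\in Q_j$, we have $|S_u(z)|\le\bar S_j$ and $|S_u(z)-S_u(\tilde z)|\le2\bar S_j|z-\tilde z|^{1/4}$. Lemma 1(b) and Minkowski's inequality give
$$\sup_i\,[\bar S_{j_t+i}]_4\le C\sqrt n,\qquad h^d\sum_jE\bar S_j^4\le Cn^2.\tag{A5}$$
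The normalized quadratic form equals $2\sum_ty_t$, where $y_t=\varepsilon_t'S_{t-1}(Z_t)/\sqrt{Nn}$ are martingale differences. By (A5), $\sum_tEy_t^4\le C/N$ and $\sum_tEy_t^2\le C$. By (F2), it remains to prove $\sum_ty_t^2\to_p\sigma^2/2$.

Fix $\nu\in\mathbb N$ and put $T_l=\lfloor lN/\nu\rfloor$. For $T_l<t\le T_{l+1}$, let $\bar y_t=\varepsilon_t'S_{T_l}(Z_t)/\sqrt{Nn}$. Applying (A3) and Lemma 1(b) to each block gives
$$[\sqrt{Nn}\,(y_t-\bar y_t)]_4^4\le C(1+n^2/\nu^2).$$
Therefore
$$\limsup_NE\Big|\sum_ty_t^2-\sum_t\bar y_t^2\Big|\le C\nu^{-1/2}.\tag{A6}$$

Apply Lemma 2(a) to the entries of $S_{T_l}S_{T_l}'/n$, with $\Lambda_j=C\bar S_j^2/n$. The sum of $\bar y_t^2$ over block $l$ is then $\mathcal J_l/\nu+o_p(1)$, where
$$\mathcal J_l=\frac1n\int S_{T_l}(x/h)'\Omega(x)S_{T_l}(x/h)\,dx.$$
With $\Omega_h(x)=\int\Omega(x-hv)K^2(v)\,dv$, expanding the square gives
$$\mathcal J_l=\frac1N\sum_{s\le T_l}\varepsilon_s'\Omega_h(X_s)\varepsilon_s+\frac2N\sum_{s\le T_l}\varepsilon_s'\int K(Z_s-z)\Omega(hz)S_{s-1}(z)\,dz.$$
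The first term tends to $l\sigma^2/\nu$ by Lemma 2(b). In the second, the integral is predictable and bounded by $C\sum_{i,\omega}|c_{i\omega}|\bar S_{j_s-i}$. By (A5), that term has second moment $O(n/N)=o(1)$.

Thus $\sum_t\bar y_t^2\to_p\sigma^2(\nu-1)/(2\nu)$. Let $\nu\to\infty$ and use (A6). ∎

### A.2 Proof of Theorem 3

We use Section A.1 with $(X_t,h,d)=(R_t,\ell,\kappa)$.

**Lemma 3.** *Let $X_t$ be a function of $\zeta_t$ with bounded density $f_X$, and let Assumption 4 hold with $X_t$ in place of $R_t$. Then every bounded $w_t=w(\zeta_t)$ is regular with limit $W(x)=E(w_t|X_t=x)f_X(x)$.*

*Proof.* We may assume $0\le w\le1$. Fix $k$, and define stationary random measures by
$$\nu_t(Q)=E(w_t1\{X_t\in Q\}\mid\zeta_s,\ s\le t-k).$$
The variables $w_t1\{X_t\in Q\}-\nu_t(Q)$ are centered and are uncorrelated at lags of at least $k$. Put $p_Q=P(X_0\in Q)$. Their sum over $t\le\tau N$, divided by $N$, has mean absolute value at most $\min\{2p_Q,(2kp_Q/N)^{1/2}\}$.

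Use the second bound for cubes meeting the ball of radius $D$, and the first for the others. The total is at most $C_{D,m}(k/n)^{1/2}+2P(|X_0|>D)$. As $D$ is arbitrary, we may replace $w_t1\{X_t\in Q\}$ by $\nu_t(Q)$ in (2).

Let $\varphi_t$ be the density of the absolutely continuous part of $\nu_t$. The singular part has expected mass at most $\chi(k)$. Since $E\nu_t$ has density $W$, we also have $\|W-E\varphi_0\|_1\le\chi(k)$. The mean ergodic theorem for $L^1(\mathbb R^d)$-valued variables gives
$$E\Big\|N^{-1}\sum_{t\le\tau N}\varphi_t-\tau E\varphi_0\Big\|_1\to0.$$
So the expectation of the left side of (2) has upper limit at most $2\chi(k)$. Let $k\to\infty$. ∎

**Lemma 4.** *Under the conditions of Theorem 3(1),*
$$\sum_{s\ne t}\varepsilon_s'\varepsilon_t(\hat K_{st}-K_{st})=o_p(\sqrt{Nn}),\qquad\sum_t\Big|\sum_s\varepsilon_s(\hat K_{st}-K_{st})\Big|^2=o_p(Nn).$$

*Proof.* Fix $D$ and let $\mathcal U=[-D,D]^{k_\theta}$. For $u\in\mathcal U$, let $\delta_t(u)$ be $\{R_t(\theta_0+u/\sqrt N)-R_t\}/\ell$ with each coordinate clipped to $[-1/2,1/2]$. This function is predictable and vanishes at zero. It has Lipschitz constant $\epsilon_NG_p(M_t)$, where $\epsilon_N=1/(\sqrt N\ell)\to0$ because $\kappa\ge2$.

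Put $K_{st}(u)=K(Z_s+\delta_s(u)-Z_t-\delta_t(u))$ and $\hat u=\sqrt N(\hat\theta-\theta_0)$. By Assumption 6(ii), with probability arbitrarily close to one for large $D$ and $N$, we have $\hat u\in\mathcal U$ and $\hat K_{st}=K_{st}(\hat u)$ for all $s,t$. It therefore suffices to prove bounds uniformly on $\mathcal U$.

Take $\rho=32k_\theta$ and the fractional Sobolev norm
$$\|g\|^\rho=\int_{\mathcal U}|g|^\rho+\iint_{\mathcal U^2}\frac{|g(u)-g(v)|^\rho}{|u-v|^{k_\theta+\rho/16}}\,du\,dv.$$
This space is isometric to a subspace of an $L^\rho$ space, so (F1) applies, coordinatewise for vectors. Since $\rho/16>k_\theta$, we have $\sup|g|\le C\|g\|$ (Di Nezza, Palatucci, & Valdinoci, 2012, Theorem 8.2). It follows that $\|g\tilde g\|\le C\|g\|\|\tilde g\|$. Also, $\|g\|$ is at most a constant times the Hölder norm of order $1/8$.

Hence $\psi_{t,\omega}=e_\omega(\delta_t(\cdot))-1$ satisfies
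$$\|\psi_{t,\omega}\|\le C\{\epsilon_N|\omega|G_p(M_t)\}^{1/8},\qquad[\psi_{t,\omega}]_{16}\le Cx_\omega,\qquad x_\omega=(\epsilon_N|\omega|)^{1/8}.$$
By (A3), with $i=j_s-j_t$,
$$K_{st}(\cdot)-K_{st}=\sum_\omega c_{i\omega}e_\omega(Z_s)e_\omega(-Z_t)\{\psi_{s,\omega}(1+\psi_{t,-\omega})+\psi_{t,-\omega}\}.$$
Let $Y_t=\max_{k\le N}\|\sum_{s\le k}\varepsilon_s\{K_{st}(\cdot)-K_{st}\}\|$. Apply Lemma 1(a) to $\varepsilon_se_\omega(Z_s)\psi_{s,\omega}$ and to $\varepsilon_se_\omega(Z_s)$. Hölder's inequality with $1/2=1/3+1/6$ gives
$$[Y_t]_2\le C\sqrt n\sum_{i,\omega}|c_{i\omega}|x_\omega(1+x_\omega)\le C\sqrt n\,\epsilon_N^{1/8}.$$
This proves the second claim. The first follows from one more use of (F1):
$$E\Big\|\sum_t\varepsilon_t'\sum_{s<t}\varepsilon_s\{K_{st}(\cdot)-K_{st}\}\Big\|^2\le CN[Y_t]_2^2=o(Nn).\qquad∎$$

*Proof of Theorem 3.* By Assumption 6(ii) and (A3), replacing $\hat\theta$ by $\theta_0$ changes each summand in the numerators of $V_N$ and $\hat\sigma_V^2$ by at most $o_p(1)\sum_\omega\bar c_{j_s-j_t,\omega}$, uniformly in $s,t$. By (A4), both statistics change by $o_p(1)$. Lemmas 2(b) and 3 therefore give, under either hypothesis,
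$$\hat\sigma_V^2\to_p\sigma_V^2>0,\qquad V_N\to_pE\{|E(\varepsilon_t|R_t)|^2f_R(R_t)\}.$$
This proves part (2).

For part (1), write $\hat\varepsilon_t=\varepsilon_t+\eta_t$, where $\sum_t|\eta_t|^2=O_p(1)$. By Theorem 4 and Lemmas 3 and 4, it suffices to show that the terms involving $\eta_t$ are $o_p(\sqrt{Nn})$.

For the quadratic term, (A2) and (A3) give, with probability tending to one,
$$\sum_{s,t}|\eta_s||\eta_t||\hat K_{st}|\le C\max_jn_j\sum_t|\eta_t|^2=O_p\{(Nn^2)^{1/3}\}=o_p(\sqrt{Nn}).$$
For the cross term, adding the diagonal costs $O_p(\sqrt N)$. By Lemma 4,
$$\sum_{s\ne t}\eta_t'\varepsilon_s\hat K_{st}=\sum_t\eta_t'S_N(Z_t)+o_p(\sqrt{Nn}).$$
Let $\dot p_t$ be the Jacobian of $p(M_t;\cdot)$ at $\theta_0$, and put $w_t=\dot p_t1\{|\dot p_t|\le D\}$. Assumption 6, dominated convergence and the ergodic theorem give
$$\sum_t|\eta_t+w_t(\hat\theta-\theta_0)|^2\le N|\hat\theta-\theta_0|^2\{2E|\dot p_0-w_0|^2+o_p(1)\}.$$
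The expectation tends to zero as $D\to\infty$, and $\sum_t|S_N(Z_t)|^2=O_p(Nn)$ by (A5). So it suffices to show, for fixed $D$, that
$$\frac1{N\sqrt n}\sum_tw_t'S_N(Z_t)\to_p0.$$

By Lemma 3, $w_t$ is regular with some limit $W$. Apply Lemma 2(a) with $\Lambda_j=2\bar S_j/\sqrt n$, using (A5) and $\Lambda_j^2\le1+\Lambda_j^4$. Up to $o_p(1)$, the last sum equals
$$\frac1{\sqrt n}\int W(x)'S_N(x/h)\,dx=\frac{h^d}{\sqrt n}\sum_sW_h(X_s)'\varepsilon_s,$$
where $W_h$ is formed with $H=K$. This martingale sum has second moment $O(h^d)=o(1)$. ∎

### A.3 Proof of Theorem 1

Now take $(X_t,h,K)=(G_t,a,L)$, so that $n=Na^d$. Assumption 2 implies (1). Absolute regularity implies ergodicity and $\chi(k)\to0$, so Lemma 3 applies.

**Lemma 5.** *Let Assumptions 1–3 hold. Let $H$ take values in a separable Hilbert space, with $\|H(z,\tilde z)\|\le|L((g-\tilde g)/a)|$, where $g$ and $\tilde g$ are the $G$-components of $z$ and $\tilde z$. Put $\bar H=\iint H\,dP_\zeta dP_\zeta$. Then*
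$$E\Big\|\sum_{s\ne t}\{H(\zeta_s,\zeta_t)-\bar H\}\Big\|\le Cn\sqrt N.$$

*Proof.* By symmetry it suffices to treat $s<t$. Put $H_1(z)=EH(z,\zeta_0)$ and $H_0(z,\tilde z)=H(z,\tilde z)-H_1(z)$. Since $\|H_1\|\le Ca^d$, (F4) gives
$$E\Big\|\sum_s(N-s)\{H_1(\zeta_s)-\bar H\}\Big\|\le Cn\sqrt N.$$
In the sum of $H_0$, the pairs with $t-s=1$ contribute at most $Cn$ in mean norm.

For $k=1,2,4,\dots$ up to $N$, consider the pairs with $2k\le t-s<4k$. Split the dates $t$ into at most $2N/k$ intervals $I$ of length at most $k$. One interval contributes
$$T=\sum_{t\in I}F_t(\zeta_t),\qquad F_t(z)=\sum_{s\ge1:\ 2k\le t-s<4k}H_0(\zeta_s,z).$$
With $v_k=ka^d+k^2a^{2d}$, Assumption 2 gives
$$E\|F_t(\zeta_t)\|^2\le Cv_k,\qquad\sup_zE\|F_t(z)\|^2\le Cv_k.$$
In particular, $E\|T\|^2\le Ck^2v_k$.

Every date $s$ involved precedes $I$ by at least $k$. Use (F3) to replace $(\zeta_t)_{t\in I}$ by a copy independent of these $\zeta_s$, and call the resulting sum $T^*$. The function $\Theta(z,\tilde z)=E\langle F_t(z),F_u(\tilde z)\rangle$ is bounded by $Cv_k$ and integrates to zero under $P_\zeta\otimes P_\zeta$. Thus (F4) and Assumption 1 give $E\|T^*\|^2\le Ckv_k$.

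Since $\beta$ is nonincreasing and summable, $k\beta(k)\le C$. Hence
$$E\|T\|\le E\|T^*\|+\{\beta(k)E\|T\|^2\}^{1/2}\le C\sqrt{kv_k}.$$
Scale $k$ therefore contributes at most $C(\sqrt{Nn}+n\sqrt k)$. The sum over dyadic $k$ is at most $C(\sqrt{Nn}\log N+n\sqrt N)$, and $\log N\le\sqrt n$. ∎

*Proof of Theorem 1.* We may replace $N-1$ by $N$ in $\hat\mu_t$. Assumption 3 implies
$$Na_1^{2q}\to\infty,\qquad na_1^{-q}=o(\sqrt{Nn}).\tag{A7}$$

*Step 1: the first stage.* Let $l_t\in\mathbb Z^q$ index the unit cube containing $M_t/a_1$. Let $c^{(1)}_{i\omega}$ be the coefficients in (A3) for $L^{(1)}$, and fix a complex square root of each. Define sequences indexed by $(l,i,\omega)$:
$$\Phi_t(l,i,\omega)=\sqrt{c^{(1)}_{i\omega}}\,1\{l_t=l\}\,e_\omega(-M_t/a_1)\,(B_t,1),$$
$$\Psi_u(l,i,\omega)=\sqrt{c^{(1)}_{i\omega}}\,1\{l_u=l+i\}\,e_\omega(M_u/a_1)\,(1,-B_u).$$
Their $\ell^2$ norms are bounded, and $\pi_{tu}=\Phi_t\cdot\Psi_u$ for the bilinear pairing.

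Put $f_N(m)=\int f(m+a_1v)L^{(1)}(v)\,dv$ and $\Xi=(Na_1^q)^{-1}\sum_u(\Psi_u-E\Psi_u)$. Then
$$\hat\mu_t=\varepsilon_t+r_t+\Delta_t,\qquad\text{where now }\ \varepsilon_t=\alpha_tf_N(M_t),\quad r_t=r_N(M_t),\quad\Delta_t=\Phi_t\cdot\Xi.$$
By (F4) and (A7),
$$\|\Xi\|=O_p(N^{-1/2}a_1^{-q})=o_p(1),\qquad|\Delta_t|\le C\|\Xi(l_t,\cdot,\cdot)\|.\tag{A8}$$

*Step 2: probability limits.* Let $\mu_t=\alpha_tf(M_t)$. The functions $f_N$ and $r_N$ are uniformly bounded, $f_N\to f$ in $L^1$, and $Er_t^4\to0$. Hence $\max_t|\hat\mu_t|=O_p(1)$ and $N^{-1}\sum_t(\hat\mu_t-\mu_t)^2\to_p0$.

By (A4) and the Cauchy–Schwarz inequality, replacing $\hat\mu_t$ by $\mu_t$ changes $U_N$ and $\hat\sigma_U^2$ by $o_p(1)$. Lemmas 2(b) and 3 give
$$\hat\sigma_U^2\to_p\sigma_U^2>0,\qquad U_N\to_pE[\{E(\mu_t|G_t)\}^2f_G(G_t)].$$
This proves part (2) for $\widetilde U_N$.

*Step 3: the null distribution.* Since $E|\varepsilon_t^2-\mu_t^2|\to0$, the array $\varepsilon_t^2$ is regular with the same limit as $\mu_t^2$. Theorem 4 thus applies to $\sum_{s\ne t}\varepsilon_s\varepsilon_tL_{st}$. By $2|xy|\le x^2+y^2$, it remains to show that the following four sums are $o_p(\sqrt{Nn})$:
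$$\sum_{s\ne t}\varepsilon_s\Delta_tL_{st},\qquad\sum_{s\ne t}\Delta_t^2|L_{st}|,\qquad\sum_{s\ne t}r_t^2|L_{st}|,\qquad\sum_{s\ne t}\varepsilon_sr_tL_{st}.$$

For the first, apply Lemma 5 to $\varepsilon_sL_{st}\Phi_t$. Here $\bar H=0$, because $E(\varepsilon_s|G_s)=0$. By (A8), the sum is $O_p(na_1^{-q})$, which suffices by (A7).

For the second, put $Y_l=\sum_{s\ne t}|L_{st}|1\{l_t=l\}$ and apply Lemma 5 in $\ell^2(\mathbb Z^q)$. Each coordinate of $\bar H$ is at most $Ca^da_1^q$, so
$$\max_lY_l\le CNna_1^q+O_p(n\sqrt N)=O_p(Nna_1^q).$$
By (A8), the sum is at most $C\|\Xi\|^2\max_lY_l=O_p(na_1^{-q})$.

For the third, put $\varrho=Nn\,Er_t^4$, which tends to zero by Assumption 3. By (A4), the expectation of the sum is at most $CNn(Er_t^4)^{1/2}=C\sqrt{\varrho Nn}$.

For the fourth, assume $\varrho>0$ and split $r_t$ at the level $D=\varrho^{1/4}/\sqrt n$. By Lemma 5, the part with $|r_t|\le D$ has mean absolute value at most $CDn\sqrt N$. By (A5), the other part has mean absolute value at most $CN\sqrt n\,(Er_t^4)^{1/2}/D$. Both bounds equal $C\varrho^{1/4}\sqrt{Nn}$. This proves part (1) for $\widetilde U_N$.

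*Step 4: the modified statistic.* Under either hypothesis, (F4) gives
$$\max_l\#\{u:l_u=l\}\le CNa_1^q+O_p(\sqrt N).$$
Hence $\max_s\sum_u|\pi_{su}|=O_p(Na_1^q)$. Since $\pi_{tu}$ is bounded and $\sum_{s\ne t}|L_{st}|=O_p(Nn)$, we get $\Gamma_N=O_p(a_1^{-q})$. Its contribution to $Na^{d/2}U_N'$ is $O_p(a^{d/2}a_1^{-q})=o_p(1)$. Both conclusions therefore carry over to $\widetilde U_N'$. ∎

### A.4 Proof of Theorem 2

Take the process of Example 2. Then $f=\phi$ and $E(\alpha_t|\mathcal F_{t-1})=0$. The joint densities at up to three dates are bounded by a constant times a standard Gaussian density, so Assumption 2 holds.

*Step 1: the mixing rate.* Outside an event of probability at most $\sum_{l\ge k}(l+1)^{-1-\lambda}=O(k^{-\lambda})$, we have $u+\vartheta_u<k$ for all $u\le0$. In that case, for every $t\ge k$, $u(t)$ can be found by maximizing over $1\le u\le t$ only. The future from date $k$ then agrees with a process independent of the past. Hence $\beta(k)=O(k^{-\lambda})$.

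*Step 2: the average regime.* Choose $\eta>0$ with $(1/2+\eta)(1+\lambda)<1$. Put $D=\lceil N^{1/2+\eta}\rceil$ and $\bar\rho=N^{-1}\sum_{t\le N}\rho_t$.

The number of dates $1\le u\le N/2$ with $\vartheta_u\ge2D$ is binomial, with mean of order $ND^{-1-\lambda}\to\infty$. Such a date has $u(t)=u$ throughout $[u,u+D]$, unless some other $v\le u+D$ has $v+\vartheta_v\ge u+2D$. This exception is independent of $\vartheta_u$ and has probability $O(D^{-\lambda})$. By Markov's inequality, the number $m_N$ of signs $\xi_u$ that occur more than $D$ times in $N\bar\rho$ tends to infinity in probability.

A sum of $m$ independent fair signs with coefficients larger than $D$ lies in a given interval of length $2D$ with probability at most $Cm^{-1/2}$ (Erdős, 1945). Conditioning on the durations and the remaining signs gives
$$P(\sqrt N|\bar\rho|\ge N^\eta)\to1.\tag{A9}$$

*Step 3: a lower bound for the statistics.* Take $a_1=N^{-\epsilon}$ and $a=a_1^2$, with $0<\epsilon<\eta/7$. Let $L$ be Gaussian. Let $L^{(1)}$ be admissible, compactly supported and of order $\mu\ge1/(2\epsilon)$. Then $\sup|r_N|=O(a_1^\mu)=O(N^{-1/2})$, and Assumption 3 holds.

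For a point $g_0$ chosen below, put $T=N^{-1}\sum_t\hat\mu_tL((G_t-g_0)/a)$. Since $L$ is positive definite and $|\hat\mu_t|\le C/a_1$,
$$\sum_{s\ne t}\hat\mu_s\hat\mu_tL_{st}\ge cN^2T^2-CNa_1^{-2}.$$
Also, $(\sum_{s\ne t}\hat\mu_s^2\hat\mu_t^2L_{st}^2)^{1/2}$ and $Na^2|\Gamma_N|$ are both at most $CNa_1^{-2}$. So both statistics tend to $+\infty$ if $\sqrt Na_1|T|\to_p\infty$.

*Step 4: the size of $T$.* Given the regimes, the observations are independent, and changing one of them changes $T$ by at most $C/(Na_1)$. By the Efron–Stein inequality, the conditional variance of $T$ is at most $C/(Na_1^2)$.

Let $\tilde r_N$ be defined as $r_N$, with $\psi$ in place of $f$. Computing the conditional mean of $T$, and using $\sup|r_N|=O(N^{-1/2})$, gives
$$T=\bar\rho\iint\tilde r_N(m)\,L\Big(\frac{(y,m)-g_0}a\Big)\{\phi(m)+\bar\rho\psi(m)\}\phi(y)\,dm\,dy+O_p\Big(\frac1{\sqrt Na_1}\Big).$$
We have $|a_1^{-2}\tilde r_N(a_1x)|\le C(1+|x|)$. Since $\gamma'(0)=1/4$, locally uniformly in $x$,
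$$a_1^{-2}\tilde r_N(a_1x)\to F(x)=-\frac{c_0}4\int v\,|x+v|\,L^{(1)}(v)\,dv.$$
Because $F''(x)=c_0xL^{(1)}(x)/2$ is not identically zero, there is $x_0$ with $F(x_0)\ne0$. Choose $g_0=(0,a_1x_0)$.

As $a/a_1\to0$, dominated convergence shows that the double integral equals $a^2a_1^2\{F(x_0)\phi(0)^2+o(1)\}$, uniformly in $|\bar\rho|\le1$. By (A9), with probability tending to one,
$$\sqrt Na_1|T|\ge c\sqrt N|\bar\rho|a_1^7-O_p(1)\ge cN^{\eta-7\epsilon}-O_p(1).$$
The right side tends to infinity in probability. ∎
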